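\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,url}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\MM}{\mathsf{MM}(n,m,k,\mathbb{F})}
\newcommand{\field}{\mathbb{F}}
\newcommand{\tr}{\mathsf{T}}

\title{Multiple Matrix Products in the Congested Clique Model\\ without a Routing Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le Gall [DISC'16] bounded the number of rounds in which a congested clique of $n$ nodes can compute $k$ products of an $n\times m$ matrix by an $m\times n$ matrix, over a finite field of order polynomial in $n$. This paper gives a short, self-contained proof of that theorem for all $n$, $m$ and $k$. It uses one deterministic algorithm, and the different cases of the theorem come from three choices of a block size. The nodes are not divided into groups, no divisibility is assumed, and no general routing scheme is needed. The destination of each message is given by a formula, and the congestion is bounded by counting residues modulo $n$.
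\end{abstract}

\section{Introduction}

\paragraph{Background.}
A congested clique consists of $n$ nodes, each of which may send $O(\log n)$ bits to every other node in each round. Many graph algorithms in this model rest on matrix multiplication. Censor-Hillel et al.~\cite{CKKLPS}, adapting parallel algorithms such as that of McColl and Tiskin~\cite{MT}, multiplied two $n\times n$ matrices in $O(n^{1-2/\omega+\epsilon})$ rounds. Here $\omega$ is the exponent of matrix multiplication and $\epsilon>0$ is an arbitrary constant. Le Gall~\cite{LG} extended this bound to several simultaneous products and to rectangular matrices, and applied it to shortest paths, determinants and matchings. For square matrices his theorem reads as follows.

\begin{theorem}[Le Gall \cite{LG}, square case]\label{th:main}
Over a finite field of order polynomial in $n$, and for any constant $\epsilon>0$, a congested clique can deterministically multiply $k$ pairs of $n\times n$ matrices in $O(k^{2/\omega}n^{1-2/\omega}(n/k)^\epsilon)$ rounds if $k<n$, and in $O(k)$ rounds if $k\ge n$.
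\end{theorem}

Over a fixed field, the recent bound $\omega\le 9/4$ \cite{OpenAI,ABZ} makes the first quantity $O(k^{8/9}n^{1/9+\epsilon})$. The complete theorem, stated in Section~\ref{sec:mm}, allows any inner dimension $m$ and has five cases.

The proof in \cite{LG} uses two algorithms. The main one assigns a group of $n/k$ nodes to each product, gives every node three labels, and cuts the matrices into a two-level grid. Its parameters are found by balancing two cost functions, and several of them are assumed to be integers. In both algorithms all communication goes through the routing lemma of Dolev, Lenzen and Peled~\cite{DLP}.

\paragraph{Our results.}
We derive the complete theorem from a single inequality (Proposition~\ref{prop:main}). Cut all the matrices into $b\times b$ blocks, for any integer $b\ge 1$. If a bilinear algorithm obtains one matrix product from $t$ products of blocks, then all $k$ matrix products can be computed in at most
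\[
12\ceil{kt/n}\ceil{b^2/n}
\]
rounds, when a message holds one field element.

The idea is to number the blocks of all $k$ instances together, and to keep the $p$-th entry of the $q$-th block at node $p$, at node $q$ or at node $p+q$, modulo $n$. With the first rule, blocks can be added without communication. With the second, they can be multiplied without communication. The third spreads the rows held by any one node across the network, so it can be reached directly from the input. Finally, any two of the residues $p$, $q$, $p+q$ determine the third, so passing from one rule to another overloads no link.

This observation takes the place of the routing lemma, the node labels and the second level of the grid. Because the $kt$ block products are simply dealt out cyclically, there are no groups, and $t$ need not match the number of nodes available. For the same reason large $m$ and large $k$ need no separate algorithm: they are the case $b=n$.

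\paragraph{Relation to earlier work.}
The algebraic scheme is the standard one \cite{MT,CKKLPS,LG}: form linear combinations of blocks position by position, multiply each pair at a single node, and combine the results. Goldreich~\cite{Gol} gave a streamlined account of it for one square product, organized around linear combinations of long vectors. Elkin and Neiman~\cite{EN} treated one rectangular product of a different shape, and obtained their exponent by requiring the blocks to be square; we read Le Gall's equation~(\ref{eq:gamma}) in the same way. Censor-Hillel, Even and Vassilevska Williams~\cite{CEV} computed many small products, again with groups of nodes. The rule $p+q$ borrows the idea of skewed storage from the work of Budnik and Kuck~\cite{BK} on parallel memories, and it is an explicit instance of the two-hop relaying that \cite{DLP} provides in general. Our contribution is the numbering that lets these three rules carry out all the communication, and the resulting uniform proof. We do not improve the asymptotic bounds of \cite{LG}.

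\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
We write $[a]=\{0,\ldots,a-1\}$ and count all indices from zero. The nodes are the elements of $[n]$, and ``node $a$'' means node $a\bmod n$. The field $\field$ is finite, of order at most polynomial in $n$, and a message holds one element of $\field$. Local computation is free, and all nodes know $\field$ and the positive integers $n,m,k$.

\paragraph{The problem.}
We use the input and output conventions of \cite{LG}.

\medskip
\noindent$\MM$

\noindent\hspace{3mm}Input: $A_s\in\field^{n\times m}$ and $B_s\in\field^{m\times n}$ for $s\in[k]$

\noindent\hspace{15mm}(node $\ell$ holds row $\ell$ of each $A_s$ and column $\ell$ of each $B_s$)

\noindent\hspace{3mm}Output: $C_s=A_sB_s$ for $s\in[k]$ (node $\ell$ holds row $\ell$ and column $\ell$ of each $C_s$)

\paragraph{Bilinear algorithms.}
A bilinear algorithm of rank $t$ for multiplying a $d\times e$ matrix $A=(A^{ij})$ by an $e\times d$ matrix $B=(B^{ji})$ is a choice of coefficients in $\field$ such that, for all $A$ and $B$,
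\begin{equation}\label{eq:bil}
(AB)^{ij}=\sum_{\mu\in[t]}\lambda_{ij\mu}S_\mu T_\mu,
\qquad\text{where}\quad
S_\mu=\sum_{i,j}\alpha_{ij\mu}A^{ij},\quad
T_\mu=\sum_{i,j}\beta_{ij\mu}B^{ji}.
\end{equation}
The identity remains true when the $A^{ij}$ and $B^{ji}$ are $b\times b$ blocks. Indeed, by bilinearity we may assume that $A$ has one nonzero block $X$ and $B$ has one nonzero block $Y$, and it is then a scalar instance of (\ref{eq:bil}) multiplied by $XY$.

Let $R(d,e)$ be the least possible rank. It is nondecreasing in both arguments, and splitting the inner dimension gives $R(d,ce)\le cR(d,e)$ for integers $c\ge 1$. Moreover,
\begin{equation}\label{eq:triv}
\max\{d^2,de\}\le R(d,e)\le d^2e.
\end{equation}
The upper bound is the schoolbook algorithm. The lower bounds hold because the $t$ matrices $(\lambda_{ij\mu})_{i,j}$ must span $\field^{d\times d}$, and the $t$ linear forms $S_\mu$ must determine $A$.

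\paragraph{The rectangular exponent.}
For $\gamma\ge0$, let $\omega(\gamma)$ be the infimum of all $\tau$ with $R(d,\ceil{d^\gamma})=O(d^\tau)$, and let $\omega=\omega(1)$. (If $\field$ varies with $n$, read $R$ as the maximum over the fields concerned.) The properties of $R$ above give, for $\delta\ge0$,
\begin{equation}\label{eq:omega}
\omega(0)=2,\qquad \omega(\gamma)\ge\max\{2,1+\gamma\},\qquad 0\le\omega(\gamma+\delta)-\omega(\gamma)\le\delta.
\end{equation}
We use the definition in the following form: for any constant $\epsilon>0$ and all real $D\ge1$,
\begin{equation}\label{eq:rank}
R(\ceil{D},\ceil{D^\gamma})=O\big(D^{(1+\epsilon)\omega(\gamma)}\big),
\end{equation}
with an implied constant that does not depend on $\gamma$.\footnote{For $\gamma\ge1/\epsilon$ the schoolbook bound $8D^{2+\gamma}$ suffices, since $2+\gamma\le(1+\epsilon)(1+\gamma)$. For $\gamma<1/\epsilon$, round $\gamma$ down to a multiple $\gamma_0$ of $\epsilon$; only finitely many $\gamma_0$ occur. Splitting the inner dimension into $\ceil{D^\epsilon}$ parts gives rank $O(D^{\omega(\gamma_0)+2\epsilon})$, and $\omega(\gamma_0)+2\epsilon\le(1+\epsilon)\omega(\gamma)$.}

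\section{Multiple Matrix Products in the Congested Clique Model}\label{sec:mm}

Here is the full statement that we prove.

\addtocounter{theorem}{-1}
\begin{theorem}[Le Gall \cite{LG}, complete version]
Let $\epsilon>0$ be any constant. For $k\le n$, the problem $\MM$ has a deterministic algorithm whose number of rounds is
\[
\begin{cases}
O(k)&\text{if } m\le\sqrt{kn},\\
O\big(k^{2/\omega(\gamma)}n^{1-2/\omega(\gamma)}(n/k)^\epsilon\big)&\text{if }\sqrt{kn}\le m<n^2/k,\\
O(km/n)&\text{if } m\ge n^2/k,
\end{cases}
\]
where in the second case $\gamma$ is the unique nonnegative solution of
\begin{equation}\label{eq:gamma}
\left(1-\frac{\log k}{\log n}\right)\gamma=1-\frac{\log k}{\log n}+\left(\frac{\log m}{\log n}-1\right)\omega(\gamma).
\end{equation}
For $k\ge n$, the number of rounds is $O(k)$ if $m\le n$, and $O(km/n)$ if $m\ge n$.
\end{theorem}

The factor $(n/k)^\epsilon$ is the usual slack in the definition of $\omega(\gamma)$, which \cite[Section 2]{LG} omits from the notation by convention. It enters our proof only through (\ref{eq:rank}).

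\subsection{The algorithm}

\begin{proposition}\label{prop:main}
Let $b$ be any positive integer, and let $d=\ceil{n/b}$, $e=\ceil{m/b}$ and $t=R(d,e)$. Then $\MM$ can be solved deterministically in at most $12Q$ rounds, where $Q=\ceil{kt/n}\ceil{b^2/n}$.
\end{proposition}

A \emph{block} is a $b\times b$ matrix. Its entry in row $x$ and column $y$ has \emph{position} $p=x+by\in[b^2]$. Take a list of at most $kt$ blocks, numbered $q=0,1,2,\ldots$ We say that the list is
\[
\text{\emph{sliced}, \emph{whole} or \emph{skewed}}
\]
when the entry at position $p$ of block $q$ is held by node $p$, node $q$ or node $p+q$, respectively.

Now let $X_0,\ldots,X_{k-1}$ be matrices, all of size $n\times m$ or all of size $n\times n$. Pad each with zeros to a $d\times c$ array of blocks, where $c=e$ or $c=d$. We regard these matrices as one list, by giving block $(i,j)$ of $X_s$ the number
\[
q=(ik+s)c+j\qquad(i\in[d],\ s\in[k],\ j\in[c]).
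\]
By (\ref{eq:triv}) this list has $kdc\le kt$ blocks. We say that it is \emph{in rows} when each node $\ell\in[n]$ holds row $\ell$ of every $X_s$. The padding zeros are known to all nodes and are never sent.

\begin{lemma}\label{lem:move}
Each of the following conversions takes at most $Q$ rounds, in either direction:
\[
\text{in rows}\;\longleftrightarrow\;\text{skewed}\;\longleftrightarrow\;\text{sliced}\;\longleftrightarrow\;\text{whole}.
\]
\end{lemma}

\begin{proof}
Send every entry straight from its old node to its new node, in a fixed order. It suffices to show that at most $Q$ entries have a given old node and a given new node, a condition that does not depend on the direction. We use the fact that $L$ consecutive integers contain at most $\ceil{L/n}$ members of any residue class modulo $n$.

In the second and third conversions, the two nodes determine both $q$ and $p$ modulo $n$. This leaves at most $\ceil{kt/n}$ values of $q$ and $\ceil{b^2/n}$ values of $p$.

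For the first conversion, consider the entries in row $ib+x$ of the $k$ matrices, where $x\in[b]$. Their positions are $x+by$ with $y\in[b]$, and their block numbers are $kc$ consecutive integers. Split these block numbers into $\ceil{kc/b}$ intervals of length at most $b$. As $q$ ranges over one interval and $y$ over $[b]$, the sums $q+x+by$ are distinct and lie among $b^2$ consecutive integers. So the skewed layout places at most $\ceil{kc/b}\ceil{b^2/n}$ of the entries of this row at any one node. This is at most $Q$, because $db\ge n$ gives $kc/b\le kdc/n\le kt/n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Fix an algorithm (\ref{eq:bil}) of rank $t$. For $s\in[k]$ and $\mu\in[t]$, let $S_{s\mu}$ and $T_{s\mu}$ be the linear combinations that it forms from the blocks of $A_s$ and $B_s$, and let $P_{s\mu}=S_{s\mu}T_{s\mu}$. In every list indexed by $(s,\mu)$ we use the numbering $q=st+\mu\in[kt]$. The input consists of the lists $(A_s)$ and $(B_s^\tr)$ in rows, and the required output consists of the lists $(C_s)$ and $(C_s^\tr)$ in rows. The algorithm, shown in Figure~\ref{fig:alg}, follows the chain of Lemma~\ref{lem:move} to its end and back.

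\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{15cm}
\begin{enumerate}
\item Convert $(A_s)$ and $(B_s^\tr)$ from rows to skewed, and then to sliced.
\item Compute the sliced lists $(S_{s\mu})$ and $(T_{s\mu}^\tr)$, and convert them to whole.
\item Compute the whole lists $(P_{s\mu})$ and $(P_{s\mu}^\tr)$, and convert them to sliced.
\item Compute the sliced lists $(C_s)$ and $(C_s^\tr)$, and convert them to skewed, and then to rows.
\end{enumerate}
\end{minipage}}
\caption{The algorithm for $\MM$ with blocks of size $b\times b$.}\label{fig:alg}
\end{figure}

All three computations are local. By (\ref{eq:bil}) and its transpose, every block computed at Step~2 or Step~4 is a fixed linear combination of blocks that are already sliced. Its entry at position $p$ thus depends only on entries held by node $p$. At Step~3, node $st+\mu$ holds both factors of $P_{s\mu}$. The four steps perform $4+2+2+4=12$ conversions, each of which takes at most $Q$ rounds.
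\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

It remains to choose $b$ in Proposition~\ref{prop:main}.

\begin{proof}[Proof of Theorem \ref{th:main}]
Suppose that $k\ge n$ or $m\ge n^2/k$, and take $b=n$. Then $d=1$ and $t=\ceil{m/n}$ by (\ref{eq:triv}). Hence $kt\ge n$, and $Q=n\ceil{kt/n}\le 2k\ceil{m/n}$. This gives both bounds for $k\ge n$. It also gives the third bound for $k\le n$, since there $m\ge n^2/k\ge n$.

Suppose that $k\le n$ and $m\le\sqrt{kn}$, and take $b=\lceil\sqrt{kn}\,\rceil$. Then $e=1$ and $t=d^2\le 4n/k$, so $Q=O(k)$.

Suppose finally that $\sqrt{kn}\le m<n^2/k$, which forces $k<n$. Write $m/n=(n/k)^\theta$, so that $-1/2\le\theta<1$. Equation (\ref{eq:gamma}) becomes
\[
\gamma-1-\theta\,\omega(\gamma)=0.
\]
By (\ref{eq:omega}), the left side is continuous, equals $-1-2\theta\le0$ at $\gamma=0$, and increases at rate at least $1-|\theta|>0$. It therefore has exactly one zero $\gamma\ge0$. Put $D=(n/k)^{1/\omega(\gamma)}$, so that $D^{\gamma-1}=m/n$, and take $b=\ceil{n/D}$. Then $n/b\le D$ and $m/b\le D^\gamma$, so (\ref{eq:rank}) gives $t=O((n/k)^{1+\epsilon})$. Since $\omega(\gamma)\ge2$ we have $D^2\le n$, and hence $\ceil{b^2/n}=O(n/D^2)$. We conclude that
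\[
Q=O\big((n/k)^\epsilon\, n/D^2\big)=O\big(k^{2/\omega(\gamma)}n^{1-2/\omega(\gamma)}(n/k)^\epsilon\big).\qedhere
\]
\end{proof}

\begin{thebibliography}{10}

\bibitem{ABZ}
A.~Amanov, M.~van den Berg and J.~Zuiddam.
Multiplying matrices via polynomials: exposition and barriers.
arXiv:2610.30054, 2026.

\bibitem{BK}
P.~Budnik and D.~J. Kuck.
The organization and use of parallel memories.
\emph{IEEE Transactions on Computers}, C-20(12):1566--1569, 1971.

\bibitem{CEV}
K.~Censor-Hillel, T.~Even and V.~Vassilevska Williams.
Faster cycle detection in the congested clique.
arXiv:2408.15132, 2024.

\bibitem{CKKLPS}
K.~Censor-Hillel, P.~Kaski, J.~H. Korhonen, C.~Lenzen, A.~Paz and J.~Suomela.
Algebraic methods in the congested clique.
\emph{Distributed Computing}, 32(6):461--478, 2019. Preliminary version in PODC 2015.

\bibitem{DLP}
D.~Dolev, C.~Lenzen and S.~Peled.
``Tri, tri again'': finding triangles and small subgraphs in a distributed setting.
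In \emph{Proceedings of DISC}, 2012.

\bibitem{EN}
M.~Elkin and O.~Neiman.
Centralized, parallel, and distributed multi-source shortest paths via hopsets and rectangular matrix multiplication.
arXiv:2004.07572, 2020.

\bibitem{Gol}
O.~Goldreich.
Matrix multiplication in the congested clique model.
Expository note, July 2021.
\url{https://www.wisdom.weizmann.ac.il/~oded/MC/mm4cc.pdf}.

\bibitem{LG}
F.~Le Gall.
Further algebraic algorithms in the congested clique model and applications to graph-theoretic problems.
In \emph{Proceedings of DISC}, 2016. arXiv:1608.02674.

\bibitem{MT}
W.~F. McColl and A.~Tiskin.
Memory-efficient matrix multiplication in the BSP model.
\emph{Algorithmica}, 24:287--297, 1999.

\bibitem{OpenAI}
OpenAI.
An upper bound of $9/4$ for the matrix multiplication exponent.
Preprint, \url{github.com/openai/math}, 2026.

\end{thebibliography}

\end{document}
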